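\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}

\title{Model-Based Reinforcement Learning With a Hidden Abstraction:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for model-based reinforcement learning from abstracted observations assume that the observed abstract states behave almost like the states of a Markov decision process (MDP). We ask what can be guaranteed when such an abstraction exists but is hidden. The agent observes an abstraction of an MDP of arbitrary size. It is told only that some unknown refinement of this abstraction, with at most $n$ blocks and diameter at most $D$, is an approximate model similarity abstraction. Let $\eta$ be the error of that refinement. For every $\kappa>0$ we give an agent that, on a single trajectory of $T$ steps, has regret $O(T^{1/2+\kappa}+\eta^{1/2-\kappa}T)$ against the best history-dependent policy. The constant depends only on $n$, $D$, $\kappa$ and the number of actions. A lower bound of order $\sqrt T+\sqrt\eta\,T$ shows that both exponents are optimal. For $\eta=0$, this determines the minimax regret exponent of partially observable MDPs of bounded size and diameter with observed rewards, without any observability, filter stability or conditioning assumption. The proof rests on a covering theorem: hidden-state models that nearly agree on what can be observed in $L$ steps have only $L^{o(1)}$ substantially different hidden behaviors.
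\end{abstract}

\section{Introduction}
The guarantees of tabular model-based reinforcement learning (MBRL) depend on the number of states of the Markov decision process (MDP) (Brafman \& Tennenholtz, 2002; Jaksch et al., 2010). State abstraction reduces that number by merging states (Li et al., 2006; Abel et al., 2016). In \emph{RL from Abstracted Observations} (RLAO), the agent sees $\phi(s)$ in place of the state $s$, and what it sees need not be Markov.

Starre et al.\ (2023) showed that MBRL still works when $\phi$ is an approximate model similarity abstraction. The loss per step is then linear in the error of $\phi$. They proposed this condition as a formal meaning of ``Markovian enough''. It asks for two things: the environment must have a small approximate model, and the agent must observe the state of that model. The second demand fails as soon as $\phi$ omits one relevant variable.

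We show that the second demand can be dropped, and we determine the price. Suppose that some refinement $\psi$ of $\phi$, with $n$ blocks and diameter $D$, has model similarity error $\eta$. The agent neither knows nor observes $\psi$, and the error of $\phi$ itself may be as large as $1$. For fixed $n$ and $D$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax regret against the best history-dependent policy is
\[
\sqrt T+\sqrt\eta\,T,
\]
up to an arbitrarily small loss in the exponents. Hiding the abstraction thus leaves the exponent of $T$ unchanged, and replaces $\eta$ by $\sqrt\eta$.

To our knowledge, the result is new even for $\eta=0$, where the problem is a finite partially observable MDP (POMDP) without resets. For general connected POMDPs, the learning time of Even-Dar et al.\ (2005) is exponential in the horizon of a near-optimal policy. Later regret bounds assume informative observations and rapid mixing, and their constants diverge as those assumptions weaken (Section~\ref{sec:related}). Our bound is uniform over all models of a given size and diameter.

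This uniformity is the main difficulty. Hidden models can be arbitrarily close to unidentifiable, and a difference that short experiments cannot detect may become large in long ones. Theorem~\ref{thm:cover} shows that this can happen in only few different ways. We use it to learn the model at successively doubled lengths, with experiments that lose little reward.

\section{Background}
\subsection{RL From Abstracted Observations}
The environment is a finite MDP $M=\langle S,A,\mathsf T,R\rangle$ with an abstraction function $\phi:S\to\bar S$. After action $a_t$ in state $s_t$, a reward $r_t\in\{0,1\}$ with mean $R(s_t,a_t)$ and a state $s_{t+1}\sim\mathsf T(\cdot|s_t,a_t)$ are drawn independently. The agent knows $A$ and $\bar S$, and observes $r_t$ and $\phi(s_{t+1})$. There are no resets. This includes rewards in $[0,1]$ that are determined by the abstract state and the action, as in Starre et al.\ (2023), since the agent can then draw the bit $r_t$ itself.

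A \emph{policy} maps observed histories to actions. Let $V_T^*$ be the largest expected $T$-step reward of a policy that is chosen with knowledge of $M$, $\phi$ and $s_1$. The regret of an agent is
\[
\mathrm{Reg}_T=V_T^*-\E\sum_{t=1}^T r_t .
\]

\subsection{Observed and Hidden Abstractions}
\begin{definition}[Abel et al., 2016]
A partition $\psi$ of $S$ is an $\eta$-approximate model similarity abstraction if, for all $s_1,s_2$ in a common block, all actions $a$ and all blocks $x$,
\[
|R(s_1,a)-R(s_2,a)|\le\eta,\qquad |\mathsf T(x|s_1,a)-\mathsf T(x|s_2,a)|\le\eta .
\]
\end{definition}
\begin{definition}[Hidden abstraction]
For positive integers $n,D$ and $\eta\in[0,1]$, we write $(M,\phi)\in\mathcal M(n,D,\eta)$ if $M$ has an $\eta$-approximate model similarity abstraction $\psi$ with at most $n$ blocks such that:
\begin{enumerate}
\item $\phi$ is constant on each block;
\item from every state, each block can be reached in at most $D$ expected steps by a controller that sees the state.
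\end{enumerate}
\end{definition}
Starre et al.\ (2023) treat $\psi=\phi$, in an ergodic MDP. As in their work, there is no bound on $|S|$.

\section{MBRL With a Hidden Abstraction}\label{sec:model}
We first describe the models that the agent learns. We then explain why the usual ways of learning them fail, and state the covering theorem that replaces them.

\subsection{The General Approach}
A \emph{letter} $z=(a,r,\bar s)\in\Sigma=A\times\{0,1\}\times\bar S$ records one step. A history is a \emph{word} over $\Sigma$, and a \emph{factor} of a word is a contiguous part of it. A set of words is \emph{factor-closed} if it contains all factors of its words.

A POMDP with $n$ hidden states is given by nonnegative $n\times n$ matrices $K_z$ such that $\sum_{r,\bar s}K_{(a,r,\bar s)}$ is stochastic for each $a$. For $u=z_1\cdots z_t$, let $K_u=K_{z_1}\cdots K_{z_t}$. Then $K_u(x,x')$ is the probability, given the actions of $u$ and the start state $x$, of making the observations of $u$ and ending in $x'$.

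A \emph{shuffle} draws $j$ uniformly from $\{0,\dots,2D\}$ and takes $j$ uniformly random actions. Put
\[
p=\frac{|A|^{-2D}}{4n(2D+1)} .
\]
\begin{lemma}[Reference POMDP]\label{lem:ref}
Let $(M,\phi)\in\mathcal M(n,D,\eta)$ with $\eta\le p/(4D)$. There is a POMDP $\bar K$ with $n$ hidden states such that:
\begin{enumerate}
\item[(a)] for each start state of $M$ there is a start state of $\bar K$ such that, for every agent and every $\ell$, the two laws of the first $\ell$ letters are within $2n\eta\ell$ in total variation;
\item[(b)] a shuffle leads from any hidden state to any hidden state with probability at least $p$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:regret}. By (b), repeated shuffles bring the hidden state close to a fixed distribution with entries at least $p$.

Fix a length $L$ and put $\zeta=L^{-3}$. A \emph{model} $\theta=(\rho,K)$ consists of a probability row vector $\rho$ with entries at least $p$ and a POMDP $K$ with entries at least $\zeta$. The bound $\zeta$ only regularizes the agent's models: any POMDP can be made to satisfy it by a change of order $L^{-2}$ in its $L$-step laws. We write $P_\theta(u)=\rho K_u\mathbf 1$.

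\subsection{Requirements for Guarantees}
An \emph{experiment} $e$ is a finite set of words, none a proper prefix of another, whose actions all agree with one deterministic policy. Its probability is $P_\theta(e)=\sum_{u\in e}P_\theta(u)$. Throughout, $\|\cdot\|$ is the sum of the absolute entries of a vector or matrix. For a finite set of words $\W$, define
\[
d_\W(\theta,\theta')=\max_{e\subseteq\W}|P_\theta(e)-P_{\theta'}(e)|,\qquad
d^{\mathrm{hid}}_\W(\theta,\theta')=\max_{e\subseteq\W}\sum_{u\in e}\|K_u-K'_u\| ,
\]
where both maxima range over experiments. The agent can test closeness in $d_\W$. To extend its predictions to concatenations of words, it needs closeness in $d^{\mathrm{hid}}_\W$, which also involves the first and last hidden states.

\subsection{Why Previous Strategies Fail}
\begin{observation}
Acting on the current abstract state can lose a constant per step, even for $\eta=0$.
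\end{observation}
\paragraph{Counterexample.} Let the state alternate between $0$ and $1$, let $\phi$ be constant, and reward the action that equals the state. Stationary policies over $\bar S$ earn $1/2$ per step. A policy with memory earns $1$.

\begin{observation}
Two models can have nearly equal entries and $d_\W=0$, and still be far apart in $d^{\mathrm{hid}}_\W$.
\end{observation}
\paragraph{Counterexample.} Take two hidden states with mean rewards $\frac12\pm L^{-1/2}$, and let $\rho$ be uniform. One action keeps the state, up to the regularization, and the other redraws it uniformly. Exchanging the two means changes each entry by a factor $1+O(L^{-1/2})$ and changes no observable probability. Yet the law of $L$ rewards from a given hidden state changes by a constant.

\medskip
One could avoid identification by testing all models on a fine grid. Such a grid has $L^{\Omega(n^2)}$ points, so the exponent of the resulting regret bound tends to $1$ as $n$ grows.

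\subsection{Guarantees for Hidden Model Learning Using a Covering Theorem}
Our main technical result bounds the ambiguity that observations leave.

\begin{theorem}[Covering theorem]\label{thm:cover}
Fix $n,\Sigma,p$ and $\alpha\in(0,1/2)$. Put $C_0=10n^3|\Sigma|$ and $\delta=L^{-\alpha}$, and let $L$ be sufficiently large in terms of $n,|\Sigma|,p,\alpha$. Let $\W$ be a factor-closed set of words of length at most $L$, and let $\Theta$ be a set of models with $d_\W$-diameter at most $\delta$. Then $\Theta$ has a partition into at most $\delta^{-C_0}$ cells such that any two models in one cell satisfy
\[
\max\Big\{\|\rho-\rho'\|,\ \sum_{z\in\Sigma}\|K_z-K'_z\|,\ d^{\mathrm{hid}}_\W(\theta,\theta')\Big\}\le\delta^2/4 .
\]
\end{theorem}
Since $C_0$ does not depend on $\alpha$, the number of cells can be an arbitrarily small power of $L$.

The proof, in Appendix~\ref{app:cover}, is a downward induction on the approximate rank of $K_u$. While this rank stays equal to $k$, the hidden process usually moves along $k$ almost disjoint distributions. Along each of them, the likelihood ratio between two models is a martingale, and agreement of the observed laws bounds it from above. Its quadratic variation is therefore small. This lets us cut the word into few parts, on each of which the logarithms of the matrix entries are nearly polynomials of bounded degree in the parameters. One refinement of $\Theta$ then handles all these parts at once, and there are only $n$ ranks.

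\section{An Application: The Square-Root Law for Regret}\label{sec:regret}
We now turn Theorem~\ref{thm:cover} into an agent. Let $\bar V_\ell$ be the largest expected $\ell$-step reward in $\bar K$, over policies and start states. This sequence is subadditive, so $g=\lim_\ell\bar V_\ell/\ell=\inf_\ell\bar V_\ell/\ell$ exists. Put $G_t=\sum_{i\le t}(r_i-g)$ and $B=(2D+1)/p$. The next lemma takes the place of the usual assumption that the bias function has bounded span.

\begin{lemma}\label{lem:surplus}
Under the assumptions of Lemma~\ref{lem:ref}, the following hold for every $L$.
\begin{enumerate}
\item[(a)] In $\bar K$, there are a start state and a deterministic policy for which $G_0,\dots,G_L$ lie in an interval of length $9\sqrt{BL}$ with probability at least $1/2$.
\item[(b)] If $2n\eta L\le1/4$, then in $M$, for every start state, every agent and every integer $i\ge0$,
\[
\Pr\big(\max_{t\le L}G_t\ge4i\sqrt{BL}\big)\le2^{-i}.
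\]
\end{enumerate}
\end{lemma}

For a target $\tilde g\le1$, the \emph{deficit} of a word $u$ is $\tilde g|u|$ minus the sum of its rewards. Let $\W$ consist of the words of length at most $L$ all of whose factors have deficit at most $9\sqrt{BL}$. Let $\W_h$ consist of the words of $\W$ shorter than $2^h$. These sets are factor-closed, and experiments inside them lose little reward relative to $\tilde g$.

To \emph{run} an experiment $e$, the agent performs $\lceil\log^2L\rceil$ shuffles. It then follows the policy of $e$ for as long as the new word is a proper prefix of a word in $e$, and records whether it ends in $e$. Algorithm~\ref{alg:attempt} uses few runs, and tries to make them last $L$ steps in total.

\begin{algorithm}[ht]
\caption{$\textsc{Attempt}(L,\tilde g)$}\label{alg:attempt}
\begin{algorithmic}
\STATE Stop with \emph{success} as soon as $L$ steps have been taken in total.
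\STATE Let $\hat\theta$ be any model.
\FOR{$h=1,\dots,\lceil\log_2(L+1)\rceil$}
\STATE Apply Theorem~\ref{thm:cover} to $\W_{h-1}$ and $\Theta=\{\theta:d_{\W_{h-1}}(\theta,\hat\theta)\le\delta/2\}$. Choose one model per cell.
\STATE For each pair of chosen models, take an experiment that attains their $d_{\W_h}$-distance.
\STATE Run each of these experiments $\lceil\delta^{-5}\rceil$ times.
\STATE Let $\hat\theta$ be a chosen model whose largest discrepancy from the observed frequencies is least.
\ENDFOR
\STATE Take an experiment $e\subseteq\W\cap\Sigma^L$ that maximizes $P_{\hat\theta}(e)$. Run it $\lceil\log L\rceil$ times.
\STATE Stop with \emph{failure}.
\end{algorithmic}
\end{algorithm}

Given $\kappa\in(0,1/2)$, choose $\alpha$ by $(2C_0+7)\alpha=\kappa/2$, and put $\Gamma(L)=L^{(1+\kappa)/2}$.

\begin{lemma}\label{lem:attempt}
Under the assumptions of Lemma~\ref{lem:ref} and for sufficiently large $L$, the deficit accumulated during an attempt never exceeds $\Gamma(L)$. If $\tilde g\le g$ and $2n\eta L\le1/4$, the attempt succeeds with probability at least $1/2$, from any state of $M$.
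\end{lemma}

The agent knows neither $g$ nor $\eta$, so Algorithm~\ref{alg:level} searches over targets and lengths. Put $L_j=2^j$, $\epsilon_j=\Gamma(L_j)/L_j$ and $q=\lceil\log^2(T+1)\rceil$. The agent executes $\textsc{Level}(j_0,1)$ for a large constant $j_0$ and stops after $T$ steps. At level $j_0$ only, the list of targets is continued indefinitely.

\begin{algorithm}[ht]
\caption{$\textsc{Level}(j,g^+)$}\label{alg:level}
\begin{algorithmic}
\FOR{$\tilde g=g^+-\epsilon_j,\ g^+-2\epsilon_j,\ \dots,\ g^+-9\epsilon_j$}
\STATE Set the counts of successes and failures to zero.
\WHILE{$\text{failures}\le2\cdot\text{successes}+q$}
\STATE Execute $\textsc{Attempt}(L_j,\tilde g)$ and update the counts.
\IF{$\text{successes}=q$ and level $j+1$ has never been called}
\STATE Execute $\textsc{Level}(j+1,\tilde g+\epsilon_j)$.
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
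For all $n,D,|A|$ and $\kappa\in(0,1/2)$ there is a constant $C$ such that, for all $T$, all $\eta\in[0,1]$ and all $(M,\phi)\in\mathcal M(n,D,\eta)$, this agent satisfies
\[
\mathrm{Reg}_T\le C\big(T^{1/2+\kappa}+\eta^{1/2-\kappa}\,T\big).
\]
The agent uses $n,D,\kappa$ and $T$. It does not use $\eta$, $\psi$ or $|S|$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $T$, all $\eta\in[0,1]$ and every agent, some $(M,\phi)\in\mathcal M(2,2,\eta)$ with three actions and one abstract state has
\[
\mathrm{Reg}_T\ge c\big(\sqrt T+\sqrt\eta\,T\big).
\]
\end{theorem}
The proofs are in Appendices~\ref{app:regret} and~\ref{app:lower}. Theorem~\ref{thm:upper} applies simultaneously to every admissible $\psi$, so the agent obtains the guarantee of the most accurate one. Theorem~\ref{thm:lower} shows that a loss linear in $\eta$, as obtained by Starre et al.\ (2023), is no longer possible when the abstraction is hidden.

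\section{Related Work}\label{sec:related}
\paragraph{RL With Abstraction.}
Starre et al.\ (2023) analyze R-MAX with an observed approximate model similarity abstraction. Ortner et al.\ (2014) select among given approximate representations, whose states the agent can compute. Dong et al.\ (2022) allow general environments, with a loss proportional to the error with which the agent's state predicts optimal values. These guarantees require an accurate representation that is available to the agent. One can also treat the omitted variables as an adversary (Appel \& Kosoy, 2025; Liu et al., 2026). The benchmark is then a game value, which can be far below $V_T^*$.

\paragraph{POMDPs Without Resets.}
The closest setting is that of Even-Dar et al.\ (2005). They learn in any connected POMDP, in time exponential in a horizon parameter, and our shuffles are a version of their approximate resets. Azizzadenesheli et al.\ (2016) obtain square-root regret against memoryless policies under rank conditions. Xiong et al.\ (2022) obtain regret of order $T^{2/3}$ against the optimal policy, under rank conditions and positive transition probabilities. Jafarnia-Jahromi et al.\ (2022) bound Bayesian regret with a known observation model. Russo et al.\ (2025) obtain square-root regret with a known observation model of full rank and positive transition probabilities. These methods are simpler than ours and have far better constants where they apply.

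\paragraph{Episodic POMDPs and Long-Run Values.}
Episodic POMDPs are learnable with polynomially many samples when observations are revealing (Liu et al., 2022), and need exponentially many in general (Krishnamurthy et al., 2016). Even for known models, the long-run value cannot in general be approximated (Madani et al., 2003). Chatterjee et al.\ (2026) approximate it under a Doeblin condition on beliefs. Our conditions concern the hidden state and the rewards, and place no restriction on beliefs.

\paragraph{Origins of the Techniques.}
The splitting of a finite time-inhomogeneous chain into almost separated parts is the subject of the decomposition--separation theorem (Sonin, 1996). The insensitivity of bounded-width programs to small biases (Brody \& Verbin, 2010) suggested Theorem~\ref{thm:cover}. Gassiat \& van Handel (2014) prove local covering bounds for finite mixtures. Expansion across scales is familiar from rough paths (Lyons, 1998), and learning at doubled lengths from gate set tomography (Nielsen et al., 2021). We also use barycentric spanners (Awerbuch \& Kleinberg, 2008) and minimum distance estimation (Yatracos, 1985). The lower bound adapts the usual argument for nonstationary bandits (Besbes et al., 2014).

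\section{Discussion and Future Work}
Our results concern exponents. We have not estimated the constant in Theorem~\ref{thm:upper}, and the proof makes it very large. Exponential dependence on $n$ and $D$ cannot be avoided, because the hidden states can form a combination lock. We also make no claim of computational efficiency.

We do not determine the factors that are absorbed by $\kappa$. The proof uses observed rewards to stop bad experiments early, and the diameter to give every hidden state a fixed probability after a shuffle. It would be interesting to know how far the diameter condition can be weakened.

\section{Conclusion}
We studied RLAO when an approximate model similarity abstraction exists but is not observed. Observations need not identify the hidden model, but they confine its behavior to few possibilities. This suffices to compete with the best history-dependent policy, uniformly over the class, with the optimal exponent $1/2$ in both the number of steps and the abstraction error.

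\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
D. Abel, D. Hershkowitz, M. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016.

A. Appel, V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

K. Azizzadenesheli, A. Lazaric, A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. COLT, 2016.

O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

R. Brafman, M. Tennenholtz. R-MAX: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.

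K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

S. Dong, B. Van Roy, Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. JMLR, 2022.

E. Even-Dar, S. Kakade, Y. Mansour. Reinforcement learning in POMDPs without resets. IJCAI, 2005.

E. Gassiat, R. van Handel. The local geometry of finite mixtures. Trans.\ AMS, 2014.

M. Jafarnia-Jahromi, R. Jain, A. Nayyar. Online learning for unknown partially observable MDPs. AISTATS, 2022.

T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.

J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

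Q. Liu, A. Chung, C. Szepesv\'ari, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

W. Luxemburg, A. Zaanen. \emph{Riesz Spaces I}. North-Holland, 1971.

T. Lyons. Differential equations driven by rough signals. Rev.\ Mat.\ Iberoamericana, 1998.

O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. Artificial Intelligence, 2003.

J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

E. Nielsen et al. Gate set tomography. Quantum, 2021.

R. Ortner, O.-A. Maillard, D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. ALT, 2014.

A. Russo, A. M. Metelli, M. Restelli. Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. AISTATS, 2025.

I. Sonin. The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem). IMS Lecture Notes 30, 1996.

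R. Starre, M. Loog, E. Congeduti, F. Oliehoek. An analysis of model-based reinforcement learning from abstracted observations. TMLR, 2023.

Y. Xiong, N. Chen, X. Gao, X. Zhou. Sublinear regret for learning POMDPs. Production and Operations Management, 2022.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann.\ Statist., 1985.
\par}

\appendix
\section{Well Known Results}
We use the Azuma--Hoeffding inequality, Doob's maximal inequalities, and the following three facts.

\begin{lemma}[Sign patterns; Matou\v sek, 2002, Theorem 6.2.1]\label{lem:signs}
Let $s\ge d\ge2$. Any $s$ real polynomials of degree at most $D_0$ in $d$ variables have at most $(50D_0s/d)^d$ sign patterns in $\{-,0,+\}^s$.
\end{lemma}

\begin{lemma}\label{lem:lattice}
There are $C>0$ and $\nu\in(0,1]$, depending only on $n$, with the following property. Let $U\subseteq\mathbb R^n$ be a subspace of dimension $k\ge1$. Suppose that, for every $v\in U$ with $\|v\|\le1$, the entrywise absolute value $|v|$ is within $\epsilon$ of $U$. Then there are $k$ probability vectors with disjoint supports, each within $C\epsilon^\nu$ of $U$.
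\end{lemma}
\begin{proof}
The function $f(U)=\max_{v\in U,\|v\|\le1}\mathrm{dist}(|v|,U)$ is continuous and semialgebraic on the compact set of orthogonal projections of rank $k$. Its zeros are the sublattices of $\mathbb R^n$, and these have bases of nonnegative vectors with disjoint supports (Luxemburg \& Zaanen, 1971, \S26). The \L ojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) gives $\mathrm{dist}(U,f^{-1}(0))\le Cf(U)^\nu$.
\end{proof}

\begin{lemma}\label{lem:super}
Let $Z$ be a supermartingale with values in $[0,C]$, and let $a_0\le a_1\le\cdots$ be uniformly bounded stopping times. The expected number of $r$ with $\max_{a_r\le t\le a_{r+1}}|Z_t-Z_{a_r}|>\epsilon$ is $O(C^2/\epsilon^2)$.
\end{lemma}
\begin{proof}
We may assume $\epsilon\le C$. The total expected drift of $Z$ is at most $C$ in absolute value. Since $C-Z$ is a nonnegative submartingale, $\E\sum_t(Z_{t+1}-Z_t)^2\le C^2$. The same bound holds for the martingale part of $Z$. In each interval, apply Markov's inequality to the drift and Doob's $L^2$ inequality to the martingale part, and sum.
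\end{proof}

\section{Proof of the Covering Theorem}\label{app:cover}
In this appendix $L$ is large, and all asymptotic bounds depend only on $n,|\Sigma|,p,\alpha$. Vectors are rows, and $\sigma_1\ge\dots\ge\sigma_n$ denote singular values, with $\sigma_{n+1}=0$. For every experiment $e$ and word $u$,
\begin{equation}\label{eq:basic}
\sum_{u\in e}\|vK_u\|\le\|v\|,\qquad p\|K_u\|\le P_\theta(u)\le\|K_u\| .
\end{equation}
For nonempty $u$, two entries in the same row or column of $K_u$ differ by a factor of at most $1/\zeta$, since this holds for letters. Hence, for every $u$,
\begin{equation}\label{eq:pos}
\|vK_u\|\ge(\zeta/n)\|v\|\,\|K_u\|\qquad\text{for all }v\ge0 .
\end{equation}
A set $\mathcal B$ of words of length at most $L$ is \emph{negligible} for $\theta$ if $\sum_{u\in e}\|K_u\|\le\exp(-\Omega(\log^2L))$ for every experiment $e\subseteq\mathcal B$. The words of length at most $L$ with a factor in $\mathcal B$ are then negligible too, by a union bound over the start of that factor.

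For a set of models $\Theta$ and a nonempty word $u$, define
\[
\omega_\Theta(u)=\sup_{\theta,\theta'\in\Theta}\ \max_{x,x'}\ \big|\log K_u(x,x')-\log K'_u(x,x')\big| .
\]
For the empty word put $\omega_\Theta=0$. By nonnegativity, $\omega_\Theta(u_1u_2)\le\omega_\Theta(u_1)+\omega_\Theta(u_2)$. We call $u$ \emph{$\mu$-tame} for $\Theta$ if all its factors have $\omega_\Theta\le\mu$.

Finally, let $\R_k(\theta)$ be the factor-closed set of words all of whose nonempty factors $u$ satisfy
\[
\sigma_k(K_u)\ge e^{-\log^2L}\|K_u\| .
\]
Thus $\R_1(\theta)$ contains every word, and $\R_{n+1}(\theta)$ contains only the empty word.

\subsection{Tame Words Depend Polynomially on the Model}
Put $d=n^2|\Sigma|$ and $\lambda=\delta^c$, where $c=c(n)\in(0,1)$ is fixed in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:poly}
Let $\mu=\sqrt\lambda$, and suppose that all letters have $\omega_\Theta\le\lambda$. The following hold for words of length at most $L$.
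\begin{enumerate}
\item[(a)] There is $\mathcal N\subseteq\Theta$ of size $O(1)$ with this property: for each $\theta\in\Theta$, a word that is $2\lambda$-tame for all pairs $\{\theta,\theta'\}$ with $\theta'\in\mathcal N$ is $\mu$-tame for $\Theta$.
\item[(b)] There is a partition of $\Theta$ into $O(\delta^{-5d})$ cells $\Theta'$ such that every word that is $\mu$-tame for $\Theta$ has $\omega_{\Theta'}\le\delta^5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Polynomials below are in the $d$ variables $\log K_z(x,x')$. Fix $\theta_0\in\Theta$, with matrices $K^0$, and put $\Xi_u=\log K_u-\log K_u^0$ entrywise. We claim that there is $D_0=O(1)$ such that, for every $2\mu$-tame nonempty $u$, each entry of $\Xi_u$ is within $L^{-10}$ on $\Theta$ of a polynomial of degree at most $D_0$.

Let $b=\lfloor\mu^{-1/2}\rfloor$. Letters need degree one and have no error. Split a word of length at most $b^h$ into at most $b$ words $u_i$ of length at most $b^{h-1}$. Then
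\[
\Xi_u(x,x')=\log\E e^{\xi},\qquad \xi=\sum_i\Xi_{u_i}(x_{i-1},x_i),
\]
where the intermediate states have their conditional law under $\theta_0$ given $u,x,x'$. This law does not depend on $\theta$, and $|\xi|\le2\sqrt\mu$.

The map $\xi\mapsto\log\E e^\xi$ is $1$-Lipschitz in the supremum norm. For $|\xi|\le3\sqrt\mu$, truncating the series of $\exp$ and $\log$ at a constant order approximates it within $L^{-20}$, because $\mu$ is a fixed negative power of $L$. So each level multiplies the degree by a constant, and turns an error $\epsilon$ into at most $b\epsilon+L^{-20}$. There are $O(1)$ levels, and the final error is $O(L^{-19})$. This proves the claim.

The polynomials of degree at most $D_0$, viewed as functions on $\Theta$, form a space of dimension $N_0=O(1)$. Choose $\mathcal N=\{\theta_1,\dots,\theta_{N_0}\}$ so that the absolute determinant of the evaluations of a basis is at least half its supremum. By Cramer's rule, the space contains functions $h_i$ with $|h_i|\le2$ such that every member $f$ equals $\sum_if(\theta_i)h_i$.

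For (a), suppose the word has a factor with $\omega_\Theta>\mu$, and let $u$ be a shortest one. It is $2\mu$-tame. Take $\theta_0=\theta$. The polynomials that approximate $\Xi_u$ are $O(\lambda)$ on $\mathcal N$, hence on $\Theta$. So $\omega_\Theta(u)=O(\lambda)<\mu$, a contradiction.

For (b), partition $\Theta$ by the integers $\lfloor h_i/\delta^5\rfloor$. They are determined by the signs of $O(\delta^{-5})$ polynomials, so Lemma~\ref{lem:signs} bounds the number of cells. For a $\mu$-tame word, the approximating polynomials have absolute value at most $2\mu$. Hence $\omega_{\Theta'}\le2N_0\mu\delta^5+2L^{-10}\le\delta^5$.
\end{proof}

\subsection{Two Models and One Rank}\label{app:two}
\begin{lemma}\label{lem:two}
Let $1\le k\le n$, let $\V$ be a factor-closed set of words of length at most $L$, and let $d_\V(\theta,\theta')\le\delta$. Write $\omega=\omega_{\{\theta,\theta'\}}$ and $\R_k=\R_k(\theta)$. Suppose that $\omega\le\delta$ on all letters and on $\V\cap\R_{k+1}$. Then, outside a set that is negligible for $\theta$, every word in $\V\cap\R_k$ is a concatenation of at most $1/\delta$ words that are $2\lambda$-tame for $\{\theta,\theta'\}$.
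\end{lemma}

We keep these hypotheses throughout this subsection. With $\nu$ from Lemma~\ref{lem:lattice}, put
\[
m=\lceil\lambda^{-15}\rceil,\qquad\gamma=m^{-4},\qquad\gamma_0=\gamma^{3/\nu},\qquad N=(m+1)\lceil\gamma_0^{-n-3}\rceil .
\]
Choose $c=c(n)$ so small that $N\le\delta^{-1/2}$. In particular, $\delta\le\gamma\le\lambda^{60}$.

A \emph{piece} is a word that is not $\lambda$-tame although all its proper prefixes are. Pieces are $2\lambda$-tame, and a piece in $\V$ is not in $\R_{k+1}$. Every word splits uniquely into pieces followed by a $\lambda$-tame remainder. For a random word $w$, let $\tau_i$ be the end of its $i$-th piece, with $\tau_0=0$. Write $K_{t,t'}$ for the matrix of $w_{t+1}\cdots w_{t'}$.

If $u\notin\R_{k+1}$, applying \eqref{eq:pos} on both sides of an offending factor gives $\sigma_{k+1}(K_u)\le(n/\zeta)^2e^{-\log^2L}\|K_u\|$. Let $U(u)$ be the span of the top $k$ right singular vectors of $K_u$. Using \eqref{eq:pos} again,
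\begin{equation}\label{eq:low}
\mathrm{dist}(vK_u,U(u))\le L^{-10}\|vK_u\|\qquad(v\ge0,\ u\notin\R_{k+1}).
\end{equation}
If also $u\in\V$, then its shortest prefix and its shortest suffix outside $\R_{k+1}$ have $\omega\le2\delta$.

Fix a deterministic policy and probability vectors $l_1,\dots,l_k$. Let $\Pr_j$ be the law of the process under $K$, started from $l_j$. Put
\[
Q_j(t)=\|l_jK_{0,t}\|,\qquad f_j(t)=l_jK_{0,t}/Q_j(t).
\]
Let $\tau\le L+1$ be the first time $t$ at which one of the following conditions fails:
\begin{equation}\label{eq:calm}
w_1\cdots w_t\in\V,\qquad \tfrac12\le\frac{Q_j(t)}{Q_1(t)}\le2\ \text{ for all }j,\qquad\|f_h(t)-f_j(t)\|\ge2-\gamma\ \text{ for all }h\ne j .
\end{equation}
Before $\tau$, the $k$ beliefs are almost disjoint and explain the observations comparably well. We first show that this situation is unlikely to last for $m$ pieces.

\begin{lemma}\label{lem:calm}
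Uniformly over the policy and $l_1,\dots,l_k$, the event $\mathcal E=\{\tau_m<\tau\}$ satisfies $\Pr_1(\mathcal E)=o(1)$.
\end{lemma}
\begin{proof}
Replace each $\tau_i$ by $\min(\tau_i,\tau)$, which does not change $\mathcal E$.

\emph{Step 1: the beliefs span the rows.} Let $t<\tau$, and let $u\notin\R_{k+1}$ be a suffix of $w_1\cdots w_t$. Partition the hidden states into sets $E_h$ on which $f_h(t)$ is largest among the $k$ beliefs. By \eqref{eq:calm}, the matrix of masses $f_j(t)(E_h)$ is $I+O(\gamma)$. By \eqref{eq:low}, the projections of the $f_j(t)$ onto $U(u)$ therefore form a well-conditioned basis of $U(u)$. Hence every nonnegative combination $v$ of the rows of $K_u$ satisfies
\begin{equation}\label{eq:span}
v=\sum_hc_hf_h(t)+O(L^{-10}\|v\|),\qquad c_h=v(E_h)+O(\gamma\|v\|).
\end{equation}

\emph{Step 2: within a piece, the models differ by scalars.} For $\tau_{i-1}\le t\le\tau_i$, put
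\[
y_{ij}(t)=\frac{\|f_j(\tau_{i-1})K'_{\tau_{i-1},t}\|}{\|f_j(\tau_{i-1})K_{\tau_{i-1},t}\|} .
\]
This likelihood ratio is a $\Pr_j$-martingale that starts at $1$ and stays in $[e^{-2\lambda},e^{2\lambda}]$. We claim that for $t<\tau$,
\begin{equation}\label{eq:scalar}
\frac{f_j(\tau_{i-1})K'_{\tau_{i-1},t}}{\|f_j(\tau_{i-1})K_{\tau_{i-1},t}\|}=y_{ij}(t)f_j(t)+O(\gamma).
\end{equation}
Let $u$ be the word between $\tau_{i-1}$ and $t$. If $u\in\R_{k+1}$, then $\omega(u)\le\delta$ proves the claim. Otherwise write $u=u_1u_2$, with $u_2$ the shortest suffix outside $\R_{k+1}$. The left side is within $O(\delta)$ of
\[
v=f_j(\tau_{i-1})K'_{u_1}K_{u_2}\big/\|f_j(\tau_{i-1})K_u\| .
\]
Tameness gives $v\le2f_j(t)$ entrywise. So \eqref{eq:span} holds with $c_h=O(\gamma)$ for $h\ne j$. Summing the coordinates gives $c_j=y_{ij}(t)+O(\gamma)$, which proves \eqref{eq:scalar}.

\emph{Step 3: the scalars are usually close to one.} Fix $j$ and work under $\Pr_j$. Write $y_i=y_{ij}(\tau_i)$ and
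\[
\Phi_i=K_{\tau_{i-1},\tau_i}\frac{Q_j(\tau_{i-1})}{Q_j(\tau_i)},\qquad
\Phi'_i=K'_{\tau_{i-1},\tau_i}\frac{Q_j(\tau_{i-1})}{Q_j(\tau_i)},\qquad\Lambda_i=\|\Phi_i\|\ge1 .
\]
By \eqref{eq:basic}, $\E\Lambda_i\le n$. On $\mathcal E$, apply \eqref{eq:span} to the rows of $\Phi_i$ and multiply by $\Phi_{i+1}\cdots\Phi_{i'}$. This product has norm at most $n/\zeta$ by \eqref{eq:pos}. It maps each $f_h(\tau_i)$ to a vector of norm at most $16$ by \eqref{eq:calm}. Therefore
\begin{equation}\label{eq:prod}
\|\Phi_i\cdots\Phi_{i'}\|=O(\Lambda_i)\qquad(i\le i'\le m).
\end{equation}

We now use the agreement of the observed laws. Given the history up to $\tau_{i-1}$, the possible words between $\tau_{i-1}$ and $\tau_{i'}<\tau$ form an experiment in $\V$. Those with $P_{\theta'}(u)>2P_\theta(u)$ have total $P_\theta$-probability at most $\delta$, and hence conditional probability at most $\delta/p$. So on $\mathcal E$, except with probability $O(m^2\delta+1/m)=o(1)$, all $\Lambda_i\le m^2$ and \eqref{eq:prod} also holds with $\Phi'$ in place of $\Phi$.

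On this event, iterate the relation $f_j(\tau_{r-1})\Phi'_r=y_rf_j(\tau_r)+O(\gamma)$ from \eqref{eq:scalar}. Each of the at most $m$ errors is multiplied by a matrix of norm $O(m^2)$. Hence
\[
\prod_{r=i}^{i'}y_r\le O(\Lambda_i)+O(m^3\gamma)\max_{i-1\le i''<i'}\prod_{r=i}^{i''}y_r .
\]
Since $m^3\gamma=o(1)$ and $y_i\ge1/2$, there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:bounded}
\Lambda_i^{-1}\prod_{i<r\le i'}y_r\le C_1\qquad(1\le i\le i'\le m).
\end{equation}

Define $J_0=0$ and $J_i=\max(J_{i-1}y_i,\Lambda_i^{-1})$. Let $\iota$ be the first $i$ with $J_i>C_1$, or $m$ if there is no such $i\le m$. Then $J_\iota\le2C_1$, and \eqref{eq:bounded} implies $\iota=m$. Given the history up to $\tau_{i-1}$, the expectation of $J_i^2-J_{i-1}^2$ is at least that of $J_{i-1}^2(y_i-1)^2$. Summing and applying Doob's inequality gives
\[
\E\sum_{i\le\iota}J_{i-1}^2\max_t(y_{ij}(t)-1)^2=O(1).
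\]
Choose $i$ uniformly from $\{2,\dots,m\}$. Except with probability $o(1)$, we have $J_{i-1}\ge\Lambda_{i-1}^{-1}\ge m^{-1/10}$. Since $m^{-1+1/5+2/3}=o(1)$, Markov's inequality gives
\[
\textstyle\Pr_j\big(\mathcal E\text{ and }\max_t|y_{ij}(t)-1|>m^{-1/3}\big)=o(1).
\]
By \eqref{eq:calm}, the same holds under $\Pr_1$. Take a union bound over $j$, and use \eqref{eq:scalar} and $m^{-1/3}\le\lambda^5$. We obtain a fixed $i\ge2$ such that on $\mathcal E$, except with $\Pr_1$-probability $o(1)$, every $t\in[\tau_{i-1},\tau_i]$ satisfies
\begin{equation}\label{eq:quiet}
\big\|f_j(\tau_{i-1})(K'_{\tau_{i-1},t}-K_{\tau_{i-1},t})\big\|\le2\lambda^5\big\|f_j(\tau_{i-1})K_{\tau_{i-1},t}\big\|\quad\text{for all }j .
\end{equation}

\emph{Step 4: typical entries agree.} Work under $\Pr_1$, and condition on the history up to $\tau_{i-1}<\tau$. Let $X_t$ be the hidden state after $t$ steps. Call $t\in[\tau_{i-1},\tau_i]$ \emph{quiet} if $t<\tau$ and \eqref{eq:quiet} holds at all times from $\tau_{i-1}$ to $t$. For $\tau_{i-1}\le t<t'\le L$, call the interval $(t,t']$ \emph{exceptional} if $t'$ is quiet and
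\[
\big|\log K'_{t,t'}(X_t,X_{t'})-\log K_{t,t'}(X_t,X_{t'})\big|>\lambda^2 .
\]
We claim that this has probability at most $\lambda^2$, given all letters and hidden states up to time $t$. Let $e_x$ be the unit vector of $X_t$. Since $|\log a|>\lambda^2$ implies $|a-1|>\lambda^2/2$, it suffices to prove
\begin{equation}\label{eq:tv}
\sum_u\|e_x(K'_u-K_u)\|=O(\lambda^5),
\end{equation}
where $u$ ranges over the continuations that make $t'$ quiet.

The words in $\R_{k+1}$ contribute $O(\delta)$. Write any other word as $u_1u_2$, with $u_1$ its shortest prefix outside $\R_{k+1}$, ending at time $t_1$. By \eqref{eq:basic}, replacing $K'_{u_1}$ by $K_{u_1}$ changes the sum by $O(\delta)$. By \eqref{eq:span} applied to $e_xK_{u_1}$, it now suffices to show, for each $u_1$ and $j$, that
\[
\sum_{u_2}\|f_j(t_1)(K'_{u_2}-K_{u_2})\|\le4\lambda^5 .
\]
Let $v$ be the left side of \eqref{eq:scalar} at time $t_1$. By \eqref{eq:quiet} at $t_1$ and at $t'$,
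\[
\|v-f_j(t_1)\|\le2\lambda^5,\qquad\|vK'_{u_2}-f_j(t_1)K_{u_2}\|\le2\lambda^5\|f_j(t_1)K_{u_2}\| .
\]
The triangle inequality and \eqref{eq:basic} give the required bound. This proves \eqref{eq:tv}.

\emph{Step 5: all entries agree.} Let $b=\lfloor\lambda^{-1/2}\rfloor$. For each interval with length in $(b^{h-1},b^h]$, where $h\ge1$, fix a partition into at most $b$ subintervals of length at most $b^{h-1}$. By Step 4, at least $r$ of them are exceptional with probability at most $(b\lambda^2)^r$. For a suitable constant $r$, this is at most $L^{-20}$.

By Markov's inequality and a union bound, with probability $1-O(L^{-3})$ the following holds for all intervals $(t,t']$: given the letters up to $t'$, the probability of $r$ or more exceptional subintervals is at most $L^{-15}$. Given these letters, each value of $(X_t,X_{t'})$ has probability at least $\zeta^3/n^2$, because $t\ge1$. So the probability stays $O(L^{-6})$ when we also condition on any pair of endpoints.

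Now let $t'$ be quiet. The ratio $K'_{t,t'}(x,x')/K_{t,t'}(x,x')$ is the conditional expectation, given the letters and the endpoints $x,x'$, of the product of the corresponding ratios for the subintervals. By tameness, this product always lies in $[e^{-2b\lambda},e^{2b\lambda}]$. Let $\omega_h$ be the largest value of $\omega$ over intervals of length at most $b^h$ with a quiet right end. We obtain
\[
\omega_0\le\delta,\qquad\omega_h\le b\lambda^2+r\omega_{h-1}+O(L^{-6}).
\]
Only $O(1)$ values of $h$ are needed, so $\omega_h=O(\lambda^{3/2})<\lambda$ for all of them. A piece has a factor with $\omega>\lambda$. Hence $\tau_i$ is quiet with probability only $o(1)$. Together with Step 3, this gives $\Pr_1(\mathcal E)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Run any deterministic policy under $\theta$, starting from $\rho$, and stop when the word leaves $\V$. Cap all $\tau_i$ at that time. Write $P_t=P_\theta(w_1\cdots w_t)$ and $F_t=K_{0,t}/P_t$, so that $\|F_t\|\le1/p$. Let $\mathcal A$ be the event that $N$ pieces are completed inside $\V$ and that $\sigma_k(F_{\tau_N})\ge(p/4)^k$. We claim that
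\begin{equation}\label{eq:drop}
\Pr(\mathcal A)\le p/4 .
\end{equation}

Suppose not. Divide the first $N$ pieces into consecutive groups of $m+1$, and choose a group uniformly at random. Let $a$ be its start, $a'$ the end of its first piece, and $a''$ its end. For $\|v\|\le1$, the process $Z^v_t=\|vF_t\|$ is a supermartingale in $[0,1/p]$ that is $(1/p)$-Lipschitz in $v$. Take a $\gamma_0$-net of the unit ball of size $O(\gamma_0^{-n})$. There are at least $\gamma_0^{-n-3}$ groups. So by Lemma~\ref{lem:super}, with probability $1-O(\gamma_0)$,
\begin{equation}\label{eq:still}
\|vF_t\|=\|vF_{a'}\|+O(\gamma_0\|v\|)\qquad\text{for all }v\text{ and all }t\in[a',a''].
\end{equation}

Let $u$ be the word between $a$ and $a'$, and put $\Phi=K_uP_a/P_{a'}$. The vector $|vF_a|\Phi-|vF_{a'}|$ is nonnegative, and its expected norm is $\E(Z_a^v-Z_{a'}^v)$. These expectations sum to at most $1/p$ over the groups. So with probability $1-o(1)$, this norm is at most $\gamma_0$ for all $v$ in the net. On $\mathcal A$, we may apply \eqref{eq:low} to $|vF_a|\Phi$. It follows that $|vF_{a'}|$ is within $O(\gamma_0\|v\|)$ of $U(u)$ for every $v$.

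We have $F_{\tau_N}=F_{a'}\Psi$ with $\E\|\Psi\|\le n$. So on $\mathcal A$, except with probability $p/16$, we have $\sigma_k(F_{a'})=\Omega(1)$. The rows of $F_{a'}$ are within $O(L^{-10})$ of $U(u)$. Hence each unit vector of $U(u)$ is within $O(L^{-10})$ of some $vF_{a'}$ with $\|v\|=O(1)$. Lemma~\ref{lem:lattice} therefore applies with $\epsilon=O(\gamma_0)$. It gives probability vectors $l_1,\dots,l_k$ with disjoint supports, and vectors $v_j$, such that
\[
\|l_j-v_jF_{a'}\|=O(\gamma^3),\qquad\|v_j\|=O(1).
\]
Choose these vectors as functions of the history up to $a'$, whenever they exist.

By the maximal inequality for nonnegative supermartingales, except with probability $O(\gamma)$, the vector $\tilde f_j(t)=l_jK_{a',t}P_{a'}/P_t$ stays within $\gamma^2$ of $v_jF_t$ for all $j$ and all $t\ge a'$. Then \eqref{eq:still} gives, throughout $[a',a'']$,
\[
\|\tilde f_j(t)\|=1+O(\gamma^2),\qquad\|\tilde f_h(t)-\tilde f_j(t)\|=2+O(\gamma^2)\quad(h\ne j).
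\]
For some group and some history up to $a'$, these relations thus hold through $m$ further pieces inside $\V$ with conditional probability at least $p/8$. They imply \eqref{eq:calm}. Moreover, $\|\tilde f_1(t)\|$ is the likelihood ratio of $\Pr_1$ to this conditional law. So $\Pr_1(\mathcal E)\ge p/16$, contrary to Lemma~\ref{lem:calm}. This proves \eqref{eq:drop}.

Put $\chi(u)=(\sigma_1(K_u)\cdots\sigma_k(K_u))^{1/k}$. By \eqref{eq:drop}, every experiment $e\subseteq\V$ whose words consist of exactly $N$ pieces satisfies
\[
\sum_{u\in e}\chi(u)\le\frac1p\Big(\frac p4+\frac p4\Big)=\frac12 .
\]
Since $\chi(u_1u_2)\le\chi(u_1)\chi(u_2)$, the corresponding sum for $rN$ pieces is at most $2^{-r}$. On $\R_k$ we have $\|K_u\|\le e^{\log^2L}\chi(u)$. For $r=\lceil\log^3L\rceil$, the words of $\V\cap\R_k$ with at least $rN$ pieces are therefore negligible. Finally, $rN\le1/\delta$.
\end{proof}

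\subsection{Proof of Theorem~\ref{thm:cover}}
\begin{proof}
Use a grid on $\rho$ and on the logarithms of the entries of the $K_z$. This splits $\Theta$ into $O((\delta^{-3}\log L)^{d+n})$ cells in which $\|\rho-\rho'\|\le\delta^3$ and all letters have $\omega\le\delta^3$.

Say that a cell $\Theta'$ has \emph{property $k$} if, for every $\theta\in\Theta'$, the words of $\W\cap\R_k(\theta)$ with $\omega_{\Theta'}>\delta^3$ are negligible for $\theta$. Property $n+1$ is trivial.

Suppose that $\Theta'$ has property $k+1$. Take $\mathcal N$ and the partition that Lemma~\ref{lem:poly} gives for $\Theta'$. Fix $\theta\in\Theta'$. Let $\V$ be $\W$ without the words that have a factor in $\R_{k+1}(\theta)$ with $\omega_{\Theta'}>\delta^3$. Then $\V$ is factor-closed, and $\W\setminus\V$ is negligible for $\theta$. Apply Lemma~\ref{lem:two} to $\theta$ and each $\theta'\in\mathcal N$, and combine the resulting cuts. By Lemma~\ref{lem:poly}(a), outside a negligible set, each word of $\W\cap\R_k(\theta)$ is a concatenation of $O(1/\delta)$ words that are $\sqrt\lambda$-tame for $\Theta'$. On each new cell, such a word has $\omega=O(\delta^4)\le\delta^3$. The partition does not depend on $\theta$, so all its cells have property $k$.

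After $n$ steps, every cell has property $1$. The number of cells is
\[
O\big((\delta^{-3}\log L)^{d+n}\delta^{-5dn}\big)\le\delta^{-C_0}.
\]
For two models in one cell, the words of $\W$ with $\omega>\delta^3$ are negligible for both. By \eqref{eq:basic}, the other words contribute $O(\delta^3)$ to $d_\W^{\mathrm{hid}}$. The bounds for $\rho$ and for letters follow from the initial grid.
\end{proof}

\section{Proof of the Regret Bound}\label{app:regret}
Constants in this appendix depend only on $n,D,|A|,\kappa$. Note that $|\bar S|\le n$.

\subsection{Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Choose a state $s_x$ in each block $x$. If $\phi$ equals $\bar s$ on the block $x'$, let $\bar K_{(a,r,\bar s)}(x,x')$ be the probability that action $a$ in $s_x$ gives reward $r$ and a next state in $x'$. Let all other entries be zero. From any $s\in x$, the law of the reward and the next block differs from this by at most $\eta+n\eta/2\le2n\eta$ in total variation. Coupling step by step gives (a).

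In $M$, some controller reaches a given block within $2D$ steps with probability at least $1/2$. Uniform actions do so with probability at least $|A|^{-2D}/2$. So a shuffle ends there with probability at least $2np$. By the coupling, the probability in $\bar K$ is at least $2np-4nD\eta\ge np$. If there are fewer than $n$ blocks, split one hidden state into equally likely copies. This gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
Work in $\bar K$. Consider a policy and a bounded stopping time $\tau\ge1$ of the observed history such that $G_\tau\ge-1$ on every word. We first show that, for every start state $x$,
\begin{equation}\label{eq:exc}
\E_x[G_\tau+1]\le B .
\end{equation}
Alternate forever between a shuffle and a run of this policy up to $\tau$. Since $G_\tau+1\ge0$ from every start state, each cycle increases $G$ in conditional expectation by at least $p\,\E_x[G_\tau+1]-2D-1$. Cycles have bounded length. If this quantity were positive, the long-run average reward would exceed $g$, which is impossible. This proves \eqref{eq:exc}.

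Next, let $\sigma\le L$ be a stopping time, and put $h_t=G_\sigma-\min_{t\le i\le\sigma}G_i$. Then $h_\sigma=0$ and $0\le h_t-h_{t+1}\le1$. This difference is nonzero only if $G_i\ge G_t$ for all $i\in[t,\sigma]$, in which case $h_t=G_\sigma-G_t$. Let $\tau(t)$ be the first time after $t$ at which $G$ is below $G_t$, capped at $\sigma$. It follows that, for $t<\sigma$,
\[
h_t^2-h_{t+1}^2\le2(G_{\tau(t)}-G_t+1).
\]
Condition on the history and the hidden state at time $t$, apply \eqref{eq:exc}, and sum. For every policy and start state, this gives
\begin{equation}\label{eq:wald}
\E\big(G_\sigma-\min_{t\le\sigma}G_t\big)^2\le2BL .
\end{equation}
In particular, $\Pr(\max_{t\le L}G_t\ge3\sqrt{BL})\le2/9$.

For (a), take a start state and a deterministic policy that attain $\bar V_L\ge Lg$. Then $\E G_L\ge0$, so \eqref{eq:wald} gives $\E[-\min_{t\le L}G_t]\le\sqrt{2BL}$. The minimum is thus below $-6\sqrt{BL}$ with probability less than $1/4$. Since $2/9+1/4<1/2$, this proves (a).

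For (b), Lemma~\ref{lem:ref}(a) shows that from any state of $M$, a rise of $3\sqrt{BL}$ within $L$ steps has probability at most $2/9+1/4<1/2$. The overshoot is at most $1\le\sqrt{BL}$. Reaching $4i\sqrt{BL}$ therefore takes $i$ successive rises.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attempt}]
An attempt contains at most $\delta^{-2C_0-6}$ runs. At any time during a run, its deficit is at most $2D\lceil\log^2L\rceil+9\sqrt{BL}+1\le\sqrt L/\delta$. The total is at most $\Gamma(L)$.

For the second claim, first execute the attempt in $\bar K$, without stopping at $L$ steps. Let $\rho$ be the stationary distribution of a shuffle, whose entries are at least $p$. Let $\theta^*$ have this $\rho$ and the entries $(1-2n|\bar S|\zeta)\bar K_z(x,x')+\zeta$. After the shuffles of a run, the hidden state is within $(1-p)^{\log^2L}$ of $\rho$ in total variation. So, given any past, a run of $e$ ends in $e$ with probability $P_{\theta^*}(e)+O(L^{-2})$. By the Azuma--Hoeffding inequality, with probability $1-o(1)$ all observed frequencies are within $\delta^2$ of their values under $\theta^*$.

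On this event, we show by induction that $d_{\W_h}(\hat\theta,\theta^*)\le\delta/2$ after round $h$. This is trivial for $h=0$. In round $h$, we have $\theta^*\in\Theta$. Let $\theta^\circ$ be the model chosen from its cell. Cut each word of $\W_h$, at fixed positions, into two words of $\W_{h-1}$ and at most one letter. Replace $\rho$ and the three matrices one at a time. By \eqref{eq:basic} and Theorem~\ref{thm:cover}, this gives $d_{\W_h}(\theta^\circ,\theta^*)\le\delta^2$.

The largest discrepancy of $\theta^\circ$ is thus at most $2\delta^2$, and so is that of the new $\hat\theta$. The experiment for this pair gives $d_{\W_h}(\hat\theta,\theta^\circ)\le4\delta^2$. Hence $d_{\W_h}(\hat\theta,\theta^*)\le5\delta^2\le\delta/2$.

If $\tilde g\le g$, Lemma~\ref{lem:surplus}(a) gives an experiment in $\W\cap\Sigma^L$ with $P_{\theta^*}$-probability at least $p/2-O(L^{-2})$. So each of the final runs lasts $L$ steps with conditional probability at least $p/4$. The attempt therefore succeeds in $\bar K$ with probability $1-o(1)$. By Lemma~\ref{lem:ref}(a), it succeeds in $M$ with probability at least $3/4-o(1)$.
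\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Write $\Gamma_j=\Gamma(L_j)$. Call level $j$ \emph{valid} if $2n\eta L_j\le1/4$. Let $j^*$ be the last valid level, with $j^*=\infty$ and $\epsilon_\infty=0$ if $\eta=0$. The theorem is trivial when $\eta$ exceeds a constant. So we assume $\eta\le p/(4D)$ and $j^*\ge j_0$.

By Lemma~\ref{lem:surplus}(b), any policy gains at most $8\sqrt{BL}$ over $g$ in expectation in a block of at most $L=\min(T,L_{j^*})$ steps. Therefore
\begin{equation}\label{eq:bench}
V_T^*\le Tg+O(\sqrt T+\sqrt\eta\,T).
\end{equation}

Suppose the agent spends $t$ steps on attempts with one target $\tilde g$ at level $j$. At most $t/L_j$ of them succeed, so there are at most $3t/L_j+q+2$ in total. By Lemma~\ref{lem:attempt}, their reward falls short of $tg$ by at most
\begin{equation}\label{eq:short}
t(g-\tilde g+3\epsilon_j)+(q+2)\Gamma_j .
\end{equation}
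Each level is called at most once, and a level $j>j_0$ is reached only if $L_j\le2T$.

For a target at a valid level, consider two bad events.
\begin{enumerate}
\item The target is at most $g$ and is abandoned. By Lemma~\ref{lem:attempt}, $(3/2)^{\text{failures}-2\cdot\text{successes}}$ is a supermartingale for such a target. So this event has probability at most $(2/3)^q$.
\item The largest rises of $G$ from the starts of its first $4q$ attempts, each measured within its attempt, sum to more than $q\Gamma_j$. By Lemma~\ref{lem:surplus}(b), each such rise $Z$ satisfies $\E\exp(Z/(8\sqrt{BL_j}))=O(1)$ given the past. So this event has probability at most $2^{-q}$ if $j_0$ is large.
\end{enumerate}
Before the first bad event, level $j_0$ uses $O(1)$ targets, and $O(\log T)$ targets are used in total. So with probability $1-O(1/T)$ no bad event occurs. We assume this from now on.

If a valid level is called with $g^+\ge g$, all targets that it uses satisfy $\tilde g\ge g-\epsilon_j$, since it only abandons targets above $g$. When it calls the next level, the current target has had at most $4q$ attempts, lasting $t\ge qL_j$ steps. Hence $t(\tilde g-g)-4q\Gamma_j\le q\Gamma_j$, which gives $\tilde g\le g+5\epsilon_j$. Since $6\epsilon_j\le9\epsilon_{j+1}$, the next level is called with
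\[
g^+-9\epsilon_{j+1}\le g\le g^+ .
\]
Its last target is thus at most $g$, so it never returns if it is valid. By induction, these statements apply to all valid levels that are reached.

A level $j<j^*$ therefore uses $O(qL_j)$ steps, and contributes $O(q\Gamma_j)$ by \eqref{eq:short}. At levels $j\ge j^*$, all targets are at least
\[
g-\epsilon_{j^*}-9\sum_{j>j^*}\epsilon_j=g-O(\epsilon_{j^*}).
\]
Summing \eqref{eq:short}, the total reward falls short of $Tg$ by
\[
O\big(T\epsilon_{j^*}+q\,T^{(1+\kappa)/2}\big)=O\big(\eta^{(1-\kappa)/2}T+T^{1/2+\kappa}\big).
\]
Together with \eqref{eq:bench}, this proves the theorem.
\end{proof}

For $\eta=0$, the proof uses only the matrices $\bar K_z$ and Lemma~\ref{lem:ref}(b). It therefore also covers POMDPs with random observations and observed binary rewards, with $\bar S$ replaced by the observation set and a constant that depends on its size.

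\section{Proof of the Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A=\{0,1,\star\}$ and let $\phi$ be constant. We use the following fact. Suppose that each of $\ell'$ rewards has conditional mean $1/2$ or $1/2+\Delta$, where $\Delta^2\ell'\le1/128$. Replacing them by fair coins changes the law of the whole process by at most $1/8$ in total variation. Indeed, the Kullback--Leibler divergence is at most $4\Delta^2\ell'\le1/32$, and Pinsker's inequality applies.

First take a single state and a uniformly random $x\in\{0,1\}$. Let action $x$ have mean reward $1/2+\Delta$ with $\Delta=1/(16\sqrt T)$, and let the other actions have mean $1/2$. The agent plays $x$ at most $5T/8$ times in expectation, so its regret is $\Omega(\sqrt T)$. This proves the theorem if $\eta=0$ or $T<\ell=\lceil12/\eta\rceil$.

Otherwise, divide the $T$ steps into phases with lengths in $[\ell,2\ell)$, and draw an independent uniform bit $c_j$ for each phase $j$. The states are pairs $(t,x)$ of a cyclic time counter and a bit. Action $x$ has mean reward $1/2+\Delta$, now with $\Delta=1/(16\sqrt\ell)$, and the other actions have mean $1/2$. Action $\star$ redraws $x$ uniformly. In phase $j$, each other action sets $x$ to $c_j$ with probability $\eta$, and otherwise leaves it unchanged. For every choice of the $c_j$, the abstraction $\psi(t,x)=x$ shows that this MDP belongs to $\mathcal M(2,2,\eta)$.

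Consider phase $j$, of length $\ell'$. The policy that plays $c_j$ matches $x$ at least $\ell'-1/\eta$ times in expectation. For the agent, first replace the rewards of this phase by fair coins. Once $x$ has been set or redrawn in the phase, it is a uniform bit independent of the agent's actions. The expected number of steps before that happens is at most $1/\eta$. So the agent matches $x$ at most $\ell'/2+1/(2\eta)$ times in expectation. Restoring the true rewards adds at most $\ell'/8$.

The difference is at least $3\ell'/8-3/(2\eta)\ge\ell'/4$. Averaged over the $c_j$, the regret is at least $\Delta T/4=\Omega(\sqrt\eta\,T)$. Taking the harder of the two constructions completes the proof.
\end{proof}

\end{document}
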